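\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\renewcommand\thesection{\arabic{section}}
\renewcommand\thesubsectiondis{\thesection.\arabic{subsection}}
\def\E{\mathbb E}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\H{\mathcal H}
\def\X{\mathscr X}
\def\Y{\mathscr Y}

\begin{document}

\title{A Short Proof of Consistency of Decentralized Online Learning for Random Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Li, Chen and Long proved that the consensus plus innovations algorithm for a random inverse problem over a connected graph is consistent, in mean square and almost surely, under an infinite-dimensional spatio-temporal persistence of excitation condition. We give a short, self-contained proof. It rests on one Lyapunov function, the mean square error weighted by the resolvent of the averaged operator, and it involves neither products of operators nor spectral decompositions. One hypothesis of the original theorem is not needed, and a moment bound whose order grows exponentially with the excitation period is replaced by one of order two. Consistency of decentralized learning in reproducing kernel Hilbert spaces (RKHS) follows.
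\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} an online inverse problem, an unknown element $f_0$ of a Hilbert space has to be recovered from a stream of noisy measurements $y(k)=H(k)f_0+v(k)$. The forward operators $H(k)$ are often random. In kernel regression, for instance, $H(k)$ evaluates a function at a random input. When the measurements are spread over a network, each node must combine its own data with the estimates of its neighbors.

For finite-dimensional parameters there is an extensive theory. Kar \emph{et al.} (\cite{KMR}) analyzed algorithms of the consensus plus innovations type. Guo (\cite{Guo}) introduced a stochastic excitation condition for dependent data, and Wang \emph{et al.} (\cite{WLZ}) gave a spatio-temporal version for networks. These conditions bound the least eigenvalue of an information matrix from below. An ill-posed problem admits no such bound.

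In infinite dimensions, most work concerns one node and independent samples. Ying and Pontil (\cite{YP}) studied unregularized online least squares in RKHS. Jin \emph{et al.} (\cite{JZZ}) treated stochastic gradient descent for ill-posed equations by adapting the Cauchy sequence argument of Hanke \emph{et al.} (\cite{HNS}). Berthier \emph{et al.} (\cite{BBG}) obtained rates, under regularity conditions on the solution and the features, by weighting the error with negative powers of the covariance operator. Chen \emph{et al.} (\cite{CLZ}) allowed non-stationary data, for a centralized algorithm with Tikhonov regularization.

Zhang, Li, Chen and Long (\cite{ZLCL}) dealt with networks, dependent non-stationary data and non-compact forward operators together, without regularization. Their main result, \cite[Theorem 3.2]{ZLCL}, says that connectivity and persistence of excitation make every node consistent. The only proof we know of is theirs. It has three stages:
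\begin{itemize}
\item consistency is reduced to a property of products of random operators, called $L_2^2$-stability (their Lemma 3.1 and Theorem 3.1);
\item these products are expanded over each excitation period and compared with products of their first-order parts (their Lemmas C.1, D.7 and D.8);
\item the latter are compared with deterministic products, which are analyzed by the spectral theorem (their Lemmas 3.2, D.2--D.6 and D.9).
\end{itemize}

We replace all three stages by a Lyapunov argument. The squared norm of the error $z$ is a poor Lyapunov function: it dissipates at the rate $\langle Az,z\rangle$, where $A$ is the averaged operator, and this rate does not control $\|z\|^2$. We use the weight $W=(I+tA)^{-1}$ instead, for which
\begin{equation}\label{split}
\|z\|^2=\langle Wz,z\rangle+t\langle Wz,Az\rangle .
\end{equation}
The first term is our Lyapunov function, and the second is a multiple of its dissipation rate. The first is small at any given instant if $t$ is large, and its later growth is bounded by the tail of a convergent series that does not depend on $t$. The second is small infinitely often, because the total dissipation is finite. Only the conditional mean and the second moment of the increments enter, so the error equation never has to be solved.

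Several ingredients are borrowed. The division of time into periods, the operator $A$ and the proof that it is strictly positive come from \cite{ZLCL}. Lemma \ref{energy} is the usual almost-supermartingale argument of Robbins and Siegmund (\cite{RS}). The operator $W$ is the residual operator of Tikhonov regularization, and its strong convergence to zero is classical (\cite{EHN}). A related approximation device, the $K$-functional, appears in \cite{YP}. Our Lyapunov function can be viewed as a bounded substitute for those of \cite{BBG}; being bounded, it requires no regularity of the solution or of the noise.

Section 2 describes the model and the algorithm. Section 3 states the two lemmas and the theorem, Section 4 specializes to RKHS, and Section 5 concludes. The theorems and the corollary are proved in Appendix A, and the lemmas in Appendix B.

We use the following notation. All Hilbert spaces are real and separable, and all operators are bounded and linear. For a self-adjoint $T$, we write $T\ge0$ if $\langle Tx,x\rangle\ge0$ for all $x$, and $T>0$ if the inequality is strict for $x\neq0$. A random operator is a map that is Borel measurable for the strong operator topology. If $T$ is a random operator and $x,y$ are random elements, then $Tx$, $T^*y$ and $\|T\|$ are measurable with respect to any $\sigma$-algebra for which $T,x,y$ are. (Expand in orthonormal bases, and compute the norm over a countable dense set.) We put $\|x\|_2=(\E\|x\|^2)^{1/2}$ and call $\{x(k)\}$ $L_2$-bounded if $\sup_k\|x(k)\|_2<\infty$. The letter $C$ denotes deterministic constants that do not depend on the time indices.

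\section{Random Inverse Problems over Graphs}

\subsection{Measurement Model}

Let $\G$ be an undirected graph on the nodes $1,\dots,N$, with weights $a_{ij}=a_{ji}\ge0$ that are positive exactly on the edges, and with Laplacian matrix $\mathcal L_\G$. At instant $k\ge0$, node $i$ observes
\[
y_i(k)=H_i(k)f_0+v_i(k).
\]
Here $f_0$ is an unknown element of a Hilbert space $\X$, $H_i(k)$ is a random operator from $\X$ to a Hilbert space $\Y_i$, and $v_i(k)$ is a random element of $\Y_i$. Put $\H(k)=\mathrm{diag}\{H_1(k),\dots,H_N(k)\}$ and $v(k)=(v_1(k),\dots,v_N(k))$. Let $\F(k)$ be generated by $\H(s)$ and $v(s)$ for $0\le s\le k$, and let $\F(-1)$ be trivial.

\subsection{Learning Algorithm}

Starting from arbitrary deterministic $f_i(0)\in\X$, the algorithm of \cite{ZLCL} is
\begin{equation}\label{alg}
f_i(k+1)=f_i(k)+a(k)H_i^*(k)\big(y_i(k)-H_i(k)f_i(k)\big)+b(k)\sum_{j=1}^Na_{ij}\big(f_j(k)-f_i(k)\big),
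\end{equation}
where $a(k)$ and $b(k)$ are deterministic gains. On $\X^N$, define
\[
L=\mathcal L_\G\otimes I,\quad B(k)=\H^*(k)\H(k),\quad D(k)=a(k)B(k)+b(k)L,\quad w(k)=\H^*(k)v(k).
\]
Since $\langle Lx,x\rangle=\frac12\sum_{i,j}a_{ij}\|x_i-x_j\|^2$, positive gains give $D(k)\ge0$. The error $e(k)=(f_i(k)-f_0)_{i=1}^N$ is $\F(k-1)$-measurable and satisfies
\begin{equation}\label{error}
e(k+1)-e(k)=-D(k)e(k)+a(k)w(k).
\end{equation}

\section{Convergence Analysis}

\subsection{A Stability Lemma in Hilbert Spaces}

The lack of a spectral gap is dealt with entirely in the following lemma, which is proved by the splitting \eqref{split}.

\begin{lemma}\label{key}
Let $A>0$ be a deterministic operator on a Hilbert space, and let $c(k)\ge0$ be real numbers with $\sum_kc(k)=\infty$. Let $\{z(k)\}$ be an $L_2$-bounded sequence in that space, adapted to a filtration $\{\mathscr G(k)\}$. Put
\[
d(k)=z(k+1)-z(k),\qquad r(k)=\E[d(k)\,|\,\mathscr G(k)]+c(k)Az(k).
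\]
If $\sum_k\|d(k)\|_2^2<\infty$ and $\sum_k\|r(k)\|_2<\infty$, then $\liminf_{k\to\infty}\|z(k)\|_2=0$.
\end{lemma}

\subsection{Consistency of the Decentralized Algorithm}

We impose the following on the noises and the gains.

\begin{assumption}\label{as1}
The sequence $\{v(k),k\ge0\}$ is independent of the sequence $\{\H(k),k\ge0\}$.
\end{assumption}

\begin{assumption}\label{as2}
The sequence $\{v(k)\}$ is $L_2$-bounded, and $\E[v(k)\,|\,\F(k-1)]=0$ for all $k\ge 0$.
\end{assumption}

\begin{condition}\label{c1}
The gains $a(k)$ and $b(k)$ are positive and nonincreasing.
\end{condition}

\begin{condition}\label{c2}
With $g(k)=a(k)+b(k)$, we have $\sum_kg^2(k)<\infty$.
\end{condition}

\begin{condition}\label{c3}
$\sum_ka(k)=\infty$ and $\sum_k|a(k)-b(k)|<\infty$.
\end{condition}

The next lemma needs neither connectivity nor excitation.

\begin{lemma}\label{energy}
Let Assumptions \ref{as1}--\ref{as2} and Conditions \ref{c1}--\ref{c2} hold, and suppose that for some constant $\rho>0$,
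\begin{equation}\label{moment}
\E\big[\|B(k)\|^2\,\big|\,\F(k-1)\big]\le\rho^2\quad\text{a.s.},\ k\ge0.
\end{equation}
Then $\|e(k+1)-e(k)\|_2\le Cg(k)$, the sequence $\|e(k)\|_2$ has a finite limit, and $\|e(k)\|$ converges almost surely.
\end{lemma}

Applying Lemma \ref{key} to the error sampled once per period gives the main theorem.

\begin{theorem}\label{main}
Let $\G$ be connected, and let Assumptions \ref{as1}--\ref{as2}, Conditions \ref{c1}--\ref{c3} and \eqref{moment} hold. Suppose that there are an integer $h\ge1$ and deterministic operators $Q_1,\dots,Q_N\ge0$ on $\X$, with $\sum_jQ_j>0$, such that
\begin{equation}\label{PE}
\sum_{j=1}^N\sum_{k=0}^\infty\bigg\|Q_jx(k)-\sum_{i=kh}^{(k+1)h-1}\E\big[H_j^*(i)H_j(i)x(k)\,\big|\,\F(kh-1)\big]\bigg\|_2^2<\infty
\end{equation}
for every $L_2$-bounded sequence $\{x(k)\}$ in $\X$ adapted to $\{\F(kh-1)\}$. Then, for every node $i$,
\[
\lim_{k\to\infty}\E\|f_i(k)-f_0\|^2=0\qquad\text{and}\qquad\lim_{k\to\infty}\|f_i(k)-f_0\|=0\quad\text{a.s.}
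\]
\end{theorem}

\begin{remark}\label{compare}
Theorem \ref{main} contains \cite[Theorem 3.2]{ZLCL}. Hypothesis \eqref{PE} is exactly the infinite-dimensional spatio-temporal persistence of excitation condition of that paper. The remaining hypotheses are the same or weaker:
\begin{itemize}
\item In \cite{ZLCL}, \eqref{moment} is assumed with the exponent $2^{\max\{h,2\}}$ in place of $2$, and the conditional second moments of the noise are assumed bounded.
\item In \cite{ZLCL}, $\E[\|I-4D(k)\|\,|\,\F(k-1)]\le1+\Gamma(k)$ is required for a summable sequence $\Gamma$. We do not use this.
\item In \cite{ZLCL}, $a(k)-a(k+1)$ and $b(k)-a(k)$ are required to be $O(a^2(k)+b^2(k))$. The second bound gives $\sum_k|a(k)-b(k)|<\infty$, and we do not use the first.
\end{itemize}
\end{remark}

\begin{remark}
The last requirement is printed in \cite{ZLCL} as a bound on $\max\{a(k)-a(k+1),b(k)-a(k)\}$. The proof of Lemma 3.2 there reads it, in its first line, as a bound on $|b(k)-a(k)|$. We read it in the same way, because the theorem is false under a one-sided bound. Indeed, take $N=2$, $\X=\mathbb R$, $a_{12}=1$, $H_1\equiv1$, $H_2\equiv0$, $v\equiv0$, $a(k)=1/(k+2)$, $b(k)=4^{-k-1}$ and $e(0)=(1,1)$. Both errors stay nonnegative, so $e_2(k)\ge\prod_i(1-b(i))\ge2/3$ for all $k$.
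\end{remark}

For identically distributed independent operators, excitation reduces to joint observability. The following contains \cite[Corollary 3.1]{ZLCL}, where $\|\H(0)\|$ is bounded.

\begin{corollary}\label{iid}
Let $\G$ be connected, and let Assumptions \ref{as1}--\ref{as2} and Conditions \ref{c1}--\ref{c3} hold. If $\{\H(k)\}$ is i.i.d., $\E\|\H(0)\|^4<\infty$, and $\sum_j\E\|H_j(0)x\|^2>0$ for all $x\in\X\setminus\{0\}$, then the conclusion of Theorem \ref{main} holds.
\end{corollary}

\section{Decentralized Learning in Reproducing Kernel Hilbert Spaces}

Let $K$ be a continuous positive semidefinite kernel on a subset of $\mathbb R^n$, with $\kappa=\sup_xK(x,x)<\infty$. Let $\X$ be its RKHS, and put $K_x=K(x,\cdot)$. Node $i$ receives a random input $x_i(k)$ and the output $y_i(k)=f_0(x_i(k))+v_i(k)$. This is the model of Section 2 with $H_i(k)f=\langle f,K_{x_i(k)}\rangle$, and the innovation term in \eqref{alg} becomes $a(k)\big(y_i(k)-f_i(k)(x_i(k))\big)K_{x_i(k)}$. Writing $(K_x\otimes K_x)f=f(x)K_x$, we recover \cite[Theorem 4.1]{ZLCL}.

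\begin{theorem}\label{rkhs}
Let $\G$ be connected, let the inputs be independent of the noises, and let Assumption \ref{as2} and Conditions \ref{c1}--\ref{c3} hold. Suppose that there are an integer $h\ge1$ and deterministic operators $Q_j\ge0$, with $\sum_jQ_j>0$, such that
\[
\sum_{j=1}^N\sum_{k=0}^\infty\bigg\|\bigg(Q_j-\sum_{i=kh}^{(k+1)h-1}\E\big[K_{x_j(i)}\otimes K_{x_j(i)}\,\big|\,\F(kh-1)\big]\bigg)u(k)\bigg\|_2^2<\infty
\]
for every $L_2$-bounded sequence $\{u(k)\}$ in $\X$ adapted to $\{\F(kh-1)\}$. Then the conclusion of Theorem \ref{main} holds in the RKHS norm.
\end{theorem}

\section{Conclusions}

The consistency theorem of \cite{ZLCL} follows from three facts. The norm of the error converges, because $D(k)\ge0$. Over one excitation period, the conditional drift of the error is that of a fixed strictly positive operator, up to a summable remainder. Finally, the resolvent of that operator splits the squared norm into a Lyapunov function and its dissipation rate, which forces the limit to be zero. Like the original proof, the argument uses the symmetry of the graph and the closeness of the two gains, and it gives no rate of convergence.

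\appendices

\section{Proofs of the Theorems and the Corollary}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use the following consequence of \eqref{moment} in both appendices. If $x$ is square integrable and $\F(k-1)$-measurable, then conditioning on $\F(k-1)$ gives
\begin{equation}\label{bound}
\|B(k)x\|_2\le\rho\|x\|_2,\qquad\|D(k)x\|_2\le Cg(k)\|x\|_2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Let $Q=\mathrm{diag}\{Q_1,\dots,Q_N\}$. We apply Lemma \ref{key} with
\[
A=Q+hL,\qquad z(k)=e(kh),\qquad c(k)=a(kh),\qquad\mathscr G(k)=\F(kh-1).
\]
In this proof, $\sum_i$ runs over $kh\le i<(k+1)h$.

Both $Q$ and $L$ are positive, so $\langle Ax,x\rangle=0$ forces $\langle Lx,x\rangle=\langle Qx,x\rangle=0$. By connectivity $x=(y,\dots,y)$, and then $\langle\sum_jQ_jy,y\rangle=0$ gives $y=0$. Thus $A>0$. Since $hc(k)\ge\sum_ia(i)$, we have $\sum_kc(k)=\infty$. By Lemma \ref{energy}, $\{z(k)\}$ is $L_2$-bounded and
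\begin{equation}\label{osc}
\|e(i)-z(k)\|_2\le Cg(kh),\qquad kh\le i\le(k+1)h.
\end{equation}
In particular, $\sum_k\|d(k)\|_2^2<\infty$.

It remains to bound $r(k)$. Summing \eqref{error} over one period gives
\begin{align*}
d(k)+c(k)Az(k)={}&\sum_ia(i)w(i)+c(k)\Big(Q-\sum_iB(i)\Big)z(k)\\
&+\sum_i\big[(c(k)-a(i))B(i)+(c(k)-b(i))L\big]z(k)\\
&-\sum_iD(i)\big(e(i)-z(k)\big),
\end{align*}
and $r(k)$ is the conditional expectation of this given $\mathscr G(k)$. Conditional expectation does not increase $\|\cdot\|_2$, so the four terms contribute to $r(k)$ as follows.
\begin{enumerate}
\item The first contributes zero, by \eqref{noise} below.
\item The second contributes $c(k)q(k)$, where $q(k)=Qz(k)-\sum_i\E[B(i)z(k)\,|\,\mathscr G(k)]$. Applying \eqref{PE} to each of the $N$ components of $z(k)$ gives $\sum_k\|q(k)\|_2^2<\infty$. Hence $\sum_kc(k)\|q(k)\|_2<\infty$ by the Cauchy--Schwarz inequality.
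\item Since $c(k+1)\le a(i)\le c(k)$, \eqref{bound} shows that the third has norm at most $C\big(c(k)-c(k+1)+\sum_i|a(i)-b(i)|\big)$. This is summable in $k$ by Condition \ref{c3}.
\item Since $e(i)-z(k)$ is $\F(i-1)$-measurable, \eqref{bound} and \eqref{osc} show that the fourth has norm at most $Cg^2(kh)$. This is summable by Condition \ref{c2}.
\end{enumerate}
Therefore $\sum_k\|r(k)\|_2<\infty$, and Lemma \ref{key} gives $\liminf_k\|e(kh)\|_2=0$. By Lemma \ref{energy}, $\|e(k)\|_2$ converges, so it converges to zero. By the same lemma $\|e(k)\|^2$ converges almost surely, and its limit is zero by Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Corollary \ref{iid}]
Here $\H(k)$ is independent of $\F(k-1)$, so \eqref{moment} holds. Take $h=1$ and $Q_jx=\E[H_j^*(0)H_j(0)x]$ for $x\in\X$. These operators are bounded and positive, and $\sum_jQ_j>0$. The identity $\E[H_j^*(k)H_j(k)x\,|\,\F(k-1)]=Q_jx$ holds for simple $\F(k-1)$-measurable $x$ by independence, and extends to square integrable ones by \eqref{bound}. Every term in \eqref{PE} therefore vanishes.
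\end{proof}

\begin{proof}[Proof of Theorem \ref{rkhs}]
The map $x\mapsto K_x$ is norm continuous. Hence $\H(k)$ is a continuous function of the inputs, and Assumption \ref{as1} holds. Moreover, $T=H_j^*(i)H_j(i)=K_{x_j(i)}\otimes K_{x_j(i)}$ is Bochner integrable with $\|T\|\le\kappa$, so \eqref{moment} holds. The identity $\E[Tu\,|\,\F(kh-1)]=\E[T\,|\,\F(kh-1)]u$ holds for simple $\F(kh-1)$-measurable $u$, and by density for square integrable ones. The hypothesis is therefore \eqref{PE}, and Theorem \ref{main} applies.
\end{proof}

\section{Proofs of the Lemmas}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

\begin{proof}[Proof of Lemma \ref{key}]
For $t>0$, let $W_t=(I+tA)^{-1}$. Since $I+tA\ge I$, this inverse exists, and
\[
0\le W_t\le I,\qquad tW_tA=I-W_t.
\]
Hence $\|W_tAy\|\le\|y\|/t$ for all $y$. The range of $A$ is dense, because $A$ is self-adjoint and injective. As $\|W_t\|\le1$, it follows that $W_tx\to0$ as $t\to\infty$, for every $x$.

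Fix $t$, and write $\|z(k)\|_2^2=V(k)+U(k)$, where
\[
V(k)=\E\langle W_tz(k),z(k)\rangle\ge0,\qquad U(k)=t\,\E\langle W_tz(k),Az(k)\rangle\ge0.
\]
Expanding $V(k+1)$ and conditioning the cross term on $\mathscr G(k)$, we get
\begin{align}
V(k+1)&=V(k)+2\,\E\big\langle W_tz(k),r(k)-c(k)Az(k)\big\rangle+\E\langle W_td(k),d(k)\rangle\notag\\
&\le V(k)-\frac2t\,c(k)U(k)+\eta(k),\label{lyap}
\end{align}
where $\eta(k)=2\|z(k)\|_2\|r(k)\|_2+\|d(k)\|_2^2$ is summable and does not depend on $t$.

Summing \eqref{lyap} gives $\sum_kc(k)U(k)<\infty$, so $\liminf_kU(k)=0$. It also gives $V(k)\le V(n)+\sum_{i\ge n}\eta(i)$ for $k\ge n$. Consequently, for all $n$ and $t$,
\[
\liminf_{k\to\infty}\|z(k)\|_2^2\le\E\langle W_tz(n),z(n)\rangle+\sum_{i\ge n}\eta(i).
\]
Let $t\to\infty$. The first term on the right tends to zero by dominated convergence, with dominating function $\|z(n)\|^2$. Then let $n\to\infty$.
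\end{proof}

\begin{proof}[Proof of Lemma \ref{energy}]
Let $\F'(k)$ be generated by $\F(k-1)$ and $\H(k)$. The operators are independent of the noises, so
\[
\E[v(k)\,|\,\F'(k)]=\E[v(k)\,|\,v(0),\dots,v(k-1)]=0,
\]
where the last step uses Assumption \ref{as2} and the tower property. Since $\H(k)$ is $\F'(k)$-measurable, independent of $v(k)$, and satisfies $\E\|\H(k)\|^2=\E\|B(k)\|\le\rho$, we obtain
\begin{equation}\label{noise}
\|w(k)\|_2^2\le\rho\|v(k)\|_2^2\le C,\qquad\E[w(k)\,|\,\F(k-1)]=0.
\end{equation}

Put $\Delta(k)=e(k+1)-e(k)$. By \eqref{error}, \eqref{bound}, \eqref{noise} and induction, every $e(k)$ is square integrable, and
\begin{equation}\label{incr}
\|\Delta(k)\|_2^2\le Cg^2(k)\big(1+\|e(k)\|_2^2\big).
\end{equation}
The sequence $M(k)=\|e(k)\|^2-\sum_{i<k}\|\Delta(i)\|^2$ is a supermartingale for $\{\F(k-1)\}$, by \eqref{noise} and because $D(k)\ge0$ gives
\[
M(k+1)-M(k)=2\langle e(k),\Delta(k)\rangle\le2a(k)\langle e(k),w(k)\rangle.
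\]
Taking expectations and using \eqref{incr},
\[
1+\|e(k+1)\|_2^2\le\big(1+Cg^2(k)\big)\big(1+\|e(k)\|_2^2\big).
\]
By Condition \ref{c2}, $\{e(k)\}$ is $L_2$-bounded. So $\|\Delta(k)\|_2\le Cg(k)$, and $S=\sum_{i\ge0}\|\Delta(i)\|^2$ is integrable. Since $M(k)\ge-S$, the nonincreasing sequence $\E M(k)$ has a finite limit. Also $M(k)$ converges almost surely, by Doob's theorem that a supermartingale bounded below by an integrable random variable has a finite limit almost surely. Adding back $\sum_{i<k}\|\Delta(i)\|^2$, which tends to $S$ almost surely and in mean, completes the proof.
\end{proof}

\end{document}
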